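\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cL{\mathcal{L}}
\newcommand\cT{\mathcal{T}}
\newcommand\cE{\mathcal{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\dd{\mathrm{d}}
\newcommand\mm{\mathrm{m}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Worst-case small ball rates]{Worst-Case Small Ball Rates for
Infinite-Dimensional Ornstein-Uhlenbeck Processes with Non-Self-Adjoint Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In finite dimensions, the logarithmic $L_2$ small ball asymptotic of an
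Ornstein-Uhlenbeck process started at zero does not depend on the drift.
Lototsky extended this to diagonalizable parabolic equations. We show that the
drift-free formula holds for all trace class noise coefficients if and only if
the norm of the resolvent of the drift is in weak $L_1$ on a vertical line.
For space-time white noise and the Sobolev spaces $H^{-\gamma}$,
$\gamma\geq 0$, in Lototsky's range, we find the worst-case order of the
logarithm of the small ball probability over two classes of dissipative drifts.
The first keeps the eigenvalues of a given self-adjoint elliptic operator and
has complete root vectors; the second keeps its energy inequality. New rates
appear in both classes. With the eigenvalues of the Laplacian in dimension two
or higher, the first class admits no lower bound on the probability at all.
\end{abstract}

\maketitle

\section{Introduction}

Over a short time, a Brownian path moves much farther than a linear drift can
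push it. Accordingly, if
$$
dx(t)+Bx(t)\,dt=Q\,dw(t),\quad x(0)=0,
$$
in $\bR^N$, and $Q$ is positive-definite, then for every matrix $B$
\begin{equation}
\label{FD}
\lim_{\eps\to0}\eps\ln\bP\left(\int_0^T|x(t)|^2dt\leq\eps\right)
=-\frac{T^2}{8}\,(\mathrm{trace}\,Q)^2;
\end{equation}
see \cite[Theorem 4.5]{LM}.

In infinite dimensions the drift is unbounded, and no time is short for all
modes at once. Lototsky \cite{Lot} studied the equation
\begin{equation}
\label{PE}
\dot u(t)+Bu(t)=\dot W(t),\quad 0<t\leq T,\quad u(0)=0,
\end{equation}
on a bounded domain $G\subset\bR^{\dd}$, with space-time white noise $\dot W$
and $B=A^r$, $r>0$. Here $A$ is a positive self-adjoint elliptic operator of
order $2\mm$ with eigenvalues $\lambda_k$, and $A$ also defines the Sobolev
norms $\|\cdot\|_{-\gamma}$. Put $\kappa=2r\mm$ and
\begin{equation}
\label{FB}
F_B(\eps)=-\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2dt\leq\eps\right).
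\end{equation}
The asymptotic of $F_{A^r}$ is found in \cite[Theorem 3.6]{Lot} for all
$\gamma>(\dd-\kappa)/2$. A phase transition occurs at $\gamma=\dd$, and above
it the analogue of \eqref{FD} holds:
\begin{equation}
\label{Lot-formula}
F_B(\eps)\sim\frac{T^2}{8}
\left(\sum_{k=1}^\infty\lambda_k^{-\gamma/(2\mm)}\right)^2\eps^{-1},
\quad \gamma>\dd.
\end{equation}
The proof splits \eqref{PE} into independent scalar equations, so it needs the
drift, the noise and the norm to be diagonal in one basis.

Later work on small balls for stochastic heat equations, such as
\cite{AJM,HL,KKM}, treats other norms and other noises, and keeps the Laplacian
as the drift. For scalar processes, the small ball rate has been related to the
behavior at zero of a smooth convolution kernel \cite{AS} and to the power
decay of a spectral density \cite{LN}; see \cite{NP} for a survey. We know of
no small ball results for a general unbounded non-self-adjoint drift.

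The aim of this paper is to determine how much of \cite{Lot} survives without
diagonalization. There are two main results.

First, let $-B$ generate a $C_0$-semigroup on a Hilbert space. Then \eqref{FD},
with the trace norm of $Q$ in place of the trace, holds for all trace class $Q$
if and only if
$$
\sup_{\delta>0}\ \delta\,
\big|\{s\in\bR:\ \|(\omega+is+B)^{-1}\|>\delta\}\big|<\infty,
$$
where $\omega$ is any sufficiently large number (Theorem \ref{th:iff}). In
particular, \eqref{Lot-formula} holds for every analytic semigroup on $L_2(G)$.

Second, let $\gamma\geq0$, and let $B$ in \eqref{PE} range over one of two
classes containing $A^r$. Operators in the class $\cE$ satisfy the energy
inequality of $A^r$ in some orthonormal basis. Operators in the class $\cT$
give contraction semigroups and are triangular in some orthonormal basis, with
the eigenvalues of $A^r$. The supremum of $F_B(\eps)$ has order
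$\eps^{-\varpi}$, where
\begin{equation}
\label{rates}
\varpi=
\begin{cases}
\displaystyle\frac{\kappa+\dd}{\kappa-\dd+\min(2\gamma,2\dd)},
&\text{for $B=A^r$, by \cite{Lot}},\\[3ex]
\displaystyle\frac{\kappa+\dd}{\kappa-\dd+\min(2\gamma,\dd)},
&\text{over }\cE,\\[3ex]
\displaystyle\frac{\kappa}{\kappa-2\dd+\min(2\gamma,\dd)},
&\text{over }\cT.
\end{cases}
\end{equation}
This assumes that the denominator is positive, and there is an additional
logarithmic factor when the two terms in the minimum are equal. In each class a
single operator attains the exponent. If the last denominator is not positive,
then $F_B$, $B\in\cT$, can exceed any prescribed function. Thus the Weyl
asymptotic, which is the main hypothesis of \cite{Lot}, does not determine the
small ball rate once self-adjointness is dropped. See Theorems \ref{th:T} and
\ref{th:E}.

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two
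positive constants. The letters $c$ and $C$ denote positive constants that may
change from place to place, $|E|$ is the Lebesgue measure of $E$, and
$\ln_+=\max(\ln,0)$. Hilbert spaces are real and separable; resolvents act on
their complexifications. The time $T>0$ is fixed.

\section{Background on Gaussian quadratic forms}

For a random variable $\xi$ with values in $[0,\infty]$, put
$$
F(\eps)=-\ln\bP(\xi\leq\eps),\qquad \Phi(p)=-\ln\bE e^{-p\xi}.
$$

\begin{proposition}
\label{prop:FPhi}
\begin{enumerate}
\item $F(\eps)\geq\Phi(p)-p\eps$ for all $p,\eps>0$.
\item If $L\geq0$ and $\Phi(p)\leq L+p\eps$ for all $p>0$, then
$F(2\eps)\leq2L+2$.
\item If $\Phi(p)\sim\alpha\sqrt p$ as $p\to\infty$, with $\alpha>0$, then
$F(\eps)\sim\alpha^2/(4\eps)$ as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) is Chebyshev's inequality. For (2), take $p=(L+1)/\eps$ in
$\bE e^{-p\xi}\leq\bP(\xi\leq2\eps)+e^{-2p\eps}$. Part (3) is a case of
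de Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT}.
\end{proof}

For a bounded operator $K$ between Hilbert spaces, let
$\sigma_j(K)=\inf\{\|K-K'\|:\rank K'<j\}$ be its singular values, and let
$$
\|K\|_{\cS_\nu}^\nu=\sum_j\sigma_j^\nu(K),\qquad
\Delta(K)=\sum_j\ln\big(1+\sigma_j^2(K)\big)\in[0,\infty].
$$
If $\xi=\sum_j\sigma_j^2(K)\zeta_j^2$ with iid standard Gaussian $\zeta_j$, then
\begin{equation}
\label{Laplace}
\Phi(p)=\tfrac12\Delta\big(\sqrt{2p}\,K\big).
\end{equation}

We use the following standard facts; see \cite[Chapter II]{GK1}. Taking the
adjoint does not change $\Delta$. If $\|K_1x\|\leq b\|K_2x\|$ for all $x$, then
$\Delta(K_1)\leq\max(1,b^2)\Delta(K_2)$. The same bound therefore holds when
$K_1$ is the product, in either order, of $K_2$ and an operator of norm at most
$b$. If the orthogonal projections $\Pi_n$ add up to the identity, then the
Hadamard-Fischer inequality for determinants gives
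\begin{equation}
\label{Had}
\Delta(K)\leq\sum_n\Delta(K\Pi_n).
\end{equation}
The product $\sigma_1(K)\cdots\sigma_n(K)$ is the supremum of the factors by
which $K$ stretches $n$-dimensional volume, so it is submultiplicative (Horn's
inequality). Finally, for non-increasing non-negative sequences, Weyl's lemma
states that
\begin{equation}
\label{Weyl-lemma}
\prod_{j\leq n}x_j\leq\prod_{j\leq n}y_j\ \text{ for all }n
\quad\text{implies}\quad\sum_jg(x_j)\leq\sum_jg(y_j),
\end{equation}
both for $g(x)=x^2$ and for $g(x)=\ln(1+x^2)$.

\begin{proposition}
For bounded operators $K_1$ and $K_2$,
\begin{align}
\label{triangle}
\sqrt{\Delta(K_1+K_2)}&\leq\sqrt{\Delta(K_1)}+\sqrt{\Delta(K_2)},\\
\label{product}
\Delta\big((I+K_1)K_2\big)&\leq2\sum_{j\leq\rank K_2}\ln_+\sigma_j(K_1)
+4\|K_2\|_{\cS_2}^2.
\end{align}
\end{proposition}

\begin{proof}
For $0<t<1$, the operator $K_1+K_2$ is the composition of the isometry
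$x\mapsto(\sqrt t\,x,\sqrt{1-t}\,x)$ with
$(x_1,x_2)\mapsto K_1x_1/\sqrt t+K_2x_2/\sqrt{1-t}$. By \eqref{Had},
$\Delta(K_1+K_2)\leq\Delta(K_1)/t+\Delta(K_2)/(1-t)$. Minimizing over $t$ gives
\eqref{triangle}.

Next, $\sigma_j(I+K_1)\leq2\max(1,\sigma_j(K_1))$. Now \eqref{product} follows
from Horn's inequality, \eqref{Weyl-lemma}, and the bound
$\ln(1+4x^2y^2)\leq2\ln x+4y^2$ for $x\geq1$.
\end{proof}

The next statement covers the case in which the drift is negligible for an
elementary reason; cf. \cite{AS,LM}.

\begin{proposition}
\label{prop:smooth}
Let $k(t)$, $0\leq t\leq T$, be a continuously differentiable family of
operators between two Hilbert spaces, one of which is finite-dimensional. Let
$Kg(t)=\int_0^tk(t-t')g(t')dt'$ act between the corresponding $L_2$ spaces on
$(0,T)$. Then
$$
\lim_{p\to\infty}\frac{\Delta(\sqrt{2p}\,K)}{2\sqrt p}
=\frac{T\|k(0)\|_{\cS_1}}{\sqrt2}.
$$
\end{proposition}

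\begin{proof}
Let $Vg(t)=\int_0^tg(t')dt'$. By the Cameron-Martin formula,
$$
\Delta\big(\sqrt{2p}\,k(0)V\big)
=\sum_j\ln\cosh\big(T\sqrt{2p}\,\sigma_j(k(0))\big),
$$
and the sum is finite. This proves the claim for a constant kernel. The
remainder $K_1=K-k(0)V$ is the product of the convolution with $k'$ and of $V$
acting on the finite-dimensional side. Both factors are Hilbert-Schmidt, so
$K_1$ is trace class. Since $\ln(1+x^2)\leq x$ for $x\geq0$, dominated
convergence gives $\Delta(\sqrt{2p}\,K_1)=o(\sqrt p)$. It remains to apply
\eqref{triangle}.
\end{proof}

\section{General Stochastic Evolution Equation}
\label{sec:general}

Let $-B$ generate a $C_0$-semigroup $S(t)$ on $H$, and fix $M,\omega\geq1$ such
that $\|S(t)\|\leq Me^{(\omega-1)t}$. In this section, constants depend only on
$T$, $M$ and $\omega$, unless stated otherwise. Let $W$ be a cylindrical
Brownian motion on $U$, and let $Q:U\to H$ be bounded. Consider
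$$
u(t)=\int_0^tS(t-t')Q\,dW(t'),\qquad \xi=\int_0^T\|u(t)\|^2dt.
$$
The coordinates of $u$ in an orthonormal basis are always well defined, and so
is $\xi\in[0,\infty]$. Denote the corresponding functions by $F_Q$ and
$\Phi_Q$. When $U=\bR$, we identify $Q$ with a vector $f\in H$. By the
Karhunen-Lo\`eve expansion, \eqref{Laplace} holds with
$$
Kg(t)=\int_0^tS(t-t')Qg(t')dt',\qquad K:L_2((0,T);U)\to L_2((0,T);H).
$$

For $s\in\bR$ and $\delta>0$, define
$$
R(s)=(\omega+is+B)^{-1},\qquad R_\delta(s)=(\omega+\delta^{-1}+is+B)^{-1}.
$$
These operators commute, $\|R(s)\|\leq M$, and
\begin{gather}
\label{res1}
R(s')=\big(I+i(s-s')R(s')\big)R(s),\\
\label{res2}
R=(I+\delta^{-1}R)R_\delta,\qquad R_\delta=(I-\delta^{-1}R_\delta)R.
\end{gather}
Writing $R_\delta$ as a Laplace transform of $S$ and using Plancherel's
theorem, we get
\begin{equation}
\label{Planch}
\|R_\delta(s)\|\leq M\delta,\qquad
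\int_{\bR}\|R_\delta(s)x\|^2ds\leq\pi M^2\delta\|x\|^2.
\end{equation}
The same bounds hold for $R_\delta^*$.

The integral in the next statement is the one in Szeg\H{o}'s limit theorem for
$T\to\infty$. Here $T$ is fixed, and the point is uniformity in $p$, $B$ and
$Q$.

\begin{proposition}
\label{prop:Szego}
For all $p>0$,
$$
c\,\Psi_Q(p)\leq\Phi_Q(p)\leq C\,\Psi_Q(p),\quad\text{where}\quad
\Psi_Q(p)=\int_{\bR}\Delta\big(\sqrt p\,R(s)Q\big)ds.
$$
\end{proposition}

\begin{proof}
Replacing $S(t)$ with $S_\omega(t)=e^{-\omega t}S(t)$ conjugates $K$ by the
multiplication by $e^{\omega t}$, and so changes $\Phi_Q$ by a bounded factor.
We make this replacement; note that $\|S_\omega(t)\|\leq Me^{-t}$.

For $g\in L_2((0,2T);U)$, extended by zero, put
$$
y(t)=\int_0^tS_\omega(t-t')Qg(t')dt',\qquad
z(t)=\sum_{n\geq0}y(t+2nT),\quad 0\leq t\leq 2T,
$$
and let $K^\circ g=z$. The operator $K^\circ$ multiplies the $k$-th Fourier
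coefficient of $g$ by $R(\pi k/T)Q$. Hence, by \eqref{res1},
$$
\Delta(\sqrt p\,K^\circ)
=\sum_{k\in\mathbb{Z}}\Delta\big(\sqrt p\,R(\pi k/T)Q\big)\asymp\Psi_Q(p).
$$
It remains to compare $K^\circ$ with $K$.

Let $g$ be supported in $(0,T)$. Then $z(t)=y(t)+S_\omega(t)z(0)$, and
$z(0)=z(2T)=S_\omega(2T-t)z(t)$ for $T\leq t\leq2T$. Averaging over such $t$
gives $\|z(0)\|\leq C\|K^\circ g\|$. Therefore $\|Kg\|\leq C\|K^\circ g\|$, and
$\Delta(\sqrt p\,K)\leq C\Delta(\sqrt p\,K^\circ)$.

Now let $g$ be supported in $(0,T/2)$. Then $y(t)=S_\omega(t-t')y(t')$ for
$T/2\leq t'\leq t$, so $\|y(t)\|\leq Ce^{-t}\|Kg\|$ for $t\geq T$. Therefore
$\|K^\circ g\|\leq C\|Kg\|$. Split $(0,2T)$ into four intervals of length
$T/2$. Since $K^\circ$ commutes with cyclic shifts, \eqref{Had} gives
$\Delta(\sqrt p\,K^\circ)\leq C\Delta(\sqrt p\,K)$.
\end{proof}

For $1\leq n\leq\infty$, define
$$
\cL_n(\delta)=\int_{\bR}\sum_{j\leq n}\ln_+\frac{\sigma_j(R(s))}{\delta}\,ds.
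$$

\begin{corollary}
\label{cor:UL}
\begin{enumerate}
\item If $\rank Q\leq n$ and $\int_{\bR}\|R_\delta(s)Q\|_{\cS_2}^2ds\leq v$,
$v>0$, then
$$
\Phi_Q(p)\leq C\big(\cL_n(\delta)+pv\big)\ \text{ for all }p>0,\qquad
F_Q(Cv)\leq C\cL_n(\delta)+2.
$$
\item If $\|R(s)Q\|\geq\eta>0$ on a set of finite measure $\ell>0$, then
$F_Q(c\,\ell\eta^2)\geq c\,\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply \eqref{product} to
$\sqrt p\,RQ=(I+\delta^{-1}R)\sqrt p\,R_\delta Q$, integrate in $s$, and use
Proposition \ref{prop:FPhi}(2). For (2), note that
$\Psi_Q(\eta^{-2})\geq\ell\ln2$, and use Proposition \ref{prop:FPhi}(1).
\end{proof}

The function $\cL_1$ measures the part of a vertical line that lies in the
pseudospectra of $B$; cf. \cite{TE}. It gives the worst case when the equation
is driven by one Brownian motion.

\begin{theorem}
\label{th:one}
For all $\eps>0$,
$$
c\,\cL_1(C\eps)\leq\sup_{\|f\|=1}F_f(\eps)\leq C\cL_1(c\eps)+2.
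$$
\end{theorem}

\begin{proof}
The upper bound follows from Corollary \ref{cor:UL}(1) and \eqref{Planch}. For
the lower bound, we combine with random signs the vectors on which the
resolvent is large.

The function $h(s)=1/\|R(s)\|=\inf_{\|y\|=1}\|(\omega+is+B)y\|$ is
$1$-Lipschitz. Fix $\delta>0$ with $\cL_1(2\delta)>0$. Let $E$ be a non-empty
finite union of intervals $(s_0-h(s_0),s_0+h(s_0))$ with $h(s_0)<1/(2\delta)$.
If $s$ is in such an interval, then $h(s)<2h(s_0)$. So, for every $s\in E$, we
have $\delta h(s)<1$, and $E$ contains an interval of length $h(s)/2$ with
endpoint $s$.

Since $R$ is norm-continuous, there are a finite partition $E=\bigcup E_j$ and
complex unit vectors $x_j$ such that $\|R(s')x_j\|\geq1/(2h(s'))$ for
$s'\in E_j$. If $s'\in E_j$ and $|s-s'|\leq h(s)/2$, then \eqref{res1} gives
$$
\|R(s)x_j\|\geq\frac{1}{2\big(h(s')+|s-s'|\big)}\geq\frac1{4h(s)}.
$$
Let $X=\sum_j\pm(|E_j|/|E|)^{1/2}x_j$, with independent symmetric signs. Then
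$$
\bE\|X\|^2=1,\qquad \bE\|R(s)X\|^2\geq\frac1{32|E|h(s)},\quad s\in E.
$$
A sum $Y$ of vectors with random signs satisfies
$\bE\|Y\|^4\leq3(\bE\|Y\|^2)^2$. By the Paley-Zygmund inequality,
$\|R(s)X\|^2\geq1/(64|E|h(s))$ with probability at least $1/12$. Also,
$\bP(\|X\|^2>24)\leq1/24$. With $p=64|E|/\delta$, it follows that
$$
\bE\Big(\Psi_X(p);\ \|X\|^2\leq24\Big)\geq\frac{\Gamma}{24},\qquad
\Gamma=\int_E\ln\Big(1+\frac1{\delta h(s)}\Big)ds\geq|E|\ln2.
$$
Choose a value $x$ of $X$ with $\|x\|^2\leq24$ and $\Psi_x(p)\geq\Gamma/24$.
Since $\Psi_x\leq2\Psi_{\mathrm{Re}\,x}+2\Psi_{\mathrm{Im}\,x}$, normalizing
the real or the imaginary part of $x$ gives a unit vector $f\in H$ with
$\Phi_f(p)\geq c\Gamma$. As $p\leq100\,\Gamma/\delta$, Proposition
\ref{prop:FPhi}(1) yields $F_f(c\delta/200)\geq c\Gamma/2$.

The set $E$ can be chosen to cover any compact subset of
$\{s:\|R(s)\|>2\delta\}$. Hence $\sup_E\Gamma\geq\cL_1(2\delta)$, which
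completes the proof.
\end{proof}

We can now describe the drifts for which \eqref{FD} remains true.

\begin{theorem}
\label{th:iff}
For every $C_0$-semigroup and every bounded $Q$,
\begin{equation}
\label{universal}
\liminf_{\eps\to0}\eps F_Q(\eps)\geq\frac{T^2}{8}\|Q\|_{\cS_1}^2,
\end{equation}
where the right-hand side may be infinite. The following are equivalent:
\begin{enumerate}
\item[(a)] $\lim_{\eps\to0}\eps F_Q(\eps)=T^2\|Q\|_{\cS_1}^2/8$ for every $U$
and every trace class $Q:U\to H$;
\item[(b)] the set of $f\in H$ with $\limsup_{\eps\to0}\eps F_f(\eps)<\infty$
is not meagre;
\item[(c)] $\sup_{\delta>0}\delta\,|\{s:\|R(s)\|>\delta\}|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here the constants may depend on $B$. Let $\Pi$ be the orthogonal projection
onto a finite-dimensional subspace of the domain of $B^*$. Proposition
\ref{prop:smooth} applies to $k(t)=\Pi S(t)Q$, so
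$$
\liminf_{p\to\infty}p^{-1/2}\Phi_Q(p)\geq T\|\Pi Q\|_{\cS_1}/\sqrt2.
$$
The domain of $B^*$ is dense, so $\sup_\Pi\|\Pi Q\|_{\cS_1}=\|Q\|_{\cS_1}$.
Optimizing over $p$ in Proposition \ref{prop:FPhi}(1) gives \eqref{universal}.

It is clear that (a) implies (b). Assume (b), and put
$$
Z_n=\{f\in H:\ \Phi_f(p)\leq n\sqrt p\ \text{ for all }p>0\}.
$$
We have $\Phi_f(p)\leq p\,\bE\xi\leq Cp\|f\|^2$. Together with
\eqref{triangle}, this shows that $Z_n$ is closed. Together with
$\Phi_f(p)\leq F_f(p^{-1/2})+\sqrt p$, it shows that the sets $Z_n$ cover the
set in (b). Thus some $Z_n$ contains a ball. By \eqref{triangle} and the
scaling $\Phi_{bf}(p)=\Phi_f(b^2p)$, we get $\Phi_f(p)\leq C\sqrt p$ for all
$p>0$ and all unit vectors $f$. Since $C\sqrt p\leq C^2/\eps+p\eps$,
Proposition \ref{prop:FPhi}(2) and Theorem \ref{th:one} give
$\cL_1(\delta)\leq C(1+\delta^{-1})$. Now (c) follows, because
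$|\{\|R\|>e\delta\}|\leq\cL_1(\delta)$ and $\|R\|\leq M$.

Assume (c). Then
$\cL_1(\delta)=\int_\delta^\infty|\{\|R\|>t\}|\,dt/t\leq C/\delta$. Corollary
\ref{cor:UL}(1) and \eqref{Planch}, with $\delta=1/(\sqrt p\,\|f\|)$, give
$\Phi_f(p)\leq C\sqrt p\,\|f\|$. Applying \eqref{Had} in a basis of $U$ that
diagonalizes $Q^*Q$, we obtain
$$
\Phi_Q(p)\leq C\sqrt p\,\|Q\|_{\cS_1}.
$$
Approximate $Q$ in trace norm by finite-rank operators $Q_n$ with ranges in the
domain of $B$. By Proposition \ref{prop:smooth},
$p^{-1/2}\Phi_{Q_n}(p)\to T\|Q_n\|_{\cS_1}/\sqrt2$. By \eqref{triangle},
$$
\Big|\sqrt{\Phi_Q(p)}-\sqrt{\Phi_{Q_n}(p)}\Big|
\leq Cp^{1/4}\|Q-Q_n\|_{\cS_1}^{1/2}.
$$
Hence $p^{-1/2}\Phi_Q(p)\to T\|Q\|_{\cS_1}/\sqrt2$, and Proposition
\ref{prop:FPhi}(3) gives (a).
\end{proof}

The last step, which extends an asymptotic from a dense set by an a priori
bound, follows the scheme of Birman and Solomyak; cf. \cite{LN}.

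\section{Non-Diagonalizable Equations in Sobolev Spaces}

Let $A$ be as in \cite[Section 3]{Lot}, with eigenvalues
$0<\lambda_1\leq\lambda_2\leq\ldots$ and orthonormal eigenfunctions $\varphi_k$
in $H=L_2(G)$. The Weyl asymptotic assumed there implies
$\lambda_k\asymp k^{2\mm/\dd}$. Fix $r>0$ and $\gamma\geq0$, and recall that
$\kappa=2r\mm$. Then $\|x\|_{-\gamma}=\|\Lambda x\|$, where
$\Lambda=A^{-\gamma/(2\mm)}$. The eigenvalues of $A^r$ and $\Lambda$ are
$$
\mu_k=\lambda_k^r\asymp k^a,\quad a=\frac\kappa\dd,\qquad
q_k=\lambda_k^{-\gamma/(2\mm)}\asymp k^{-\gamma/\dd}.
$$
We will also need
\begin{equation}
\label{Sigma}
\Sigma_n=\sum_{k\leq n}q_k^2\asymp
\begin{cases}
1,&\text{if }\gamma>\dd/2,\\
\ln(n+1),&\text{if }\gamma=\dd/2,\\
n^{1-2\gamma/\dd},&\text{if }0\leq\gamma<\dd/2.
\end{cases}
\end{equation}

Let $-B$ generate a $C_0$-semigroup on $H$, let $u$ be the mild solution of
\eqref{PE}, and define $F_B$ by \eqref{FB}. The operator $K$ in \eqref{Laplace}
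is now the convolution with $\Lambda S(t)$. After time reversal, its adjoint is
the convolution with $S^*(t)\Lambda$. So Section \ref{sec:general} applies with
the drift $B^*$ and $Q=\Lambda$. In particular, Corollary \ref{cor:UL} holds
for $F_B$, with $\Lambda R$ and $\Lambda R_\delta$ in place of $RQ$ and
$R_\delta Q$.

For an analytic semigroup, $(1+|s|)\|R(s)\|$ is bounded. Theorem \ref{th:iff}
therefore gives the following.

\begin{corollary}
If $\gamma>\dd$, then \eqref{Lot-formula} holds whenever $-B$ generates an
analytic semigroup on $L_2(G)$. If $0\leq\gamma\leq\dd$, then
$\eps F_B(\eps)\to\infty$ for every $C_0$-semigroup on $L_2(G)$.
\end{corollary}

This covers, for example, uniformly elliptic operators in divergence form with
bounded measurable non-symmetric coefficients and zero boundary conditions. We
now drop analyticity and keep only one feature of $A^r$.

\begin{definition}
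Let $-B$ generate a contraction semigroup on $H$.
\begin{enumerate}
\item $B\in\cT$ if there is an orthonormal basis $\psi_k$ of $H$, contained in
the domain of $B$, such that
$B\psi_k-\mu_k\psi_k\in\mathrm{span}(\psi_j,\ j<k)$ for all $k$.
\item $B\in\cE$ if there is an orthonormal basis $\psi_k$ of $H$ such that
$\langle Bx,x\rangle\geq\sum_k\mu_k\langle x,\psi_k\rangle^2$ for all $x$ in
the domain of $B$.
\end{enumerate}
\end{definition}

For both classes we take $M=\omega=1$. In the rest of this section, constants
depend only on $T$, $A$, $r$ and $\gamma$.

\begin{theorem}
\label{th:T}
Let $\gamma\geq0$ and $\chi=\kappa-2\dd+\min(2\gamma,\dd)$.
\begin{enumerate}
\item Let $\chi>0$ and $\varpi=\kappa/\chi$. Then, as $\eps\to0$,
\begin{equation}
\label{sup}
\sup_{B\in\cT}F_B(\eps)\asymp
\begin{cases}
\eps^{-\varpi},&\text{if }\gamma\neq\dd/2,\\
\eps^{-\varpi}|\ln\eps|^{\varpi},&\text{if }\gamma=\dd/2,
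\end{cases}
\end{equation}
and there is a single $B\in\cT$ such that, for all small $\eps$,
\begin{equation}
\label{single}
F_B(\eps)\geq c\,\eps^{-\varpi}|\ln\eps|^{-2\varpi}.
\end{equation}
\item Let $\chi\leq0$. For every non-increasing $g:(0,1)\to(0,\infty)$ there is
a $B\in\cT$ such that $g(\eps)\leq F_B(\eps)\leq\infty$ for all small $\eps$.
\end{enumerate}
\end{theorem}

If $\gamma>\dd/2$, then $\Lambda$ is Hilbert-Schmidt. In that case the solution
in part (2) does take values in $H^{-\gamma}$, and $F_B$ is finite.

\begin{proof}
If $\chi>0$, then $a>1$. Since $F_B$ is non-increasing, \eqref{sup} will follow
from \eqref{Sigma} once we show that, for large $n$,
\begin{equation}
\label{goalT}
\sup_{B\in\cT}F_B(Cn^{1-a}\Sigma_n)\leq Cn^a,\qquad
\sup_{B\in\cT}F_B(cn^{1-a}\Sigma_n)\geq cn^a.
\end{equation}
We prove the upper bound first, and then construct the examples.

\smallskip
{\em The resolvent of an operator in $\cT$.} Let $\chi>0$, and fix $\nu$ with
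$1<\nu<\min(2,a/(a-1))$. We claim that
\begin{equation}
\label{Schatten}
\|R(s)\|_{\cS_\nu}\leq C(1+|s|)^{(1-a)/a}.
\end{equation}
The span of $\psi_1,\ldots,\psi_N$ is invariant under $R(s)$. The restriction
$X$ of $R(s)$ to this span is an upper triangular matrix with diagonal entries
$d_k=(1+is+\mu_k)^{-1}$. Since the semigroup is contractive, $X+X^*\geq0$, and
so
$$
\|X+X^*\|_{\cS_\nu}\leq\mathrm{trace}\,(X+X^*)\leq2\sum_k|d_k|.
$$
The matrices $X$ and $X+X^*$ have the same strictly upper triangular part. By
Matsaev's theorem \cite[Chapter III]{GK2}, taking this part is bounded in
$\cS_\nu$, $1<\nu<\infty$, uniformly in the size of the matrix. Hence
$$
\|X\|_{\cS_\nu}\leq C\sum_{k=1}^\infty\frac1{1+|s|+k^a}
\leq C(1+|s|)^{(1-a)/a}.
$$
Letting $N\to\infty$ gives \eqref{Schatten}.

\smallskip
{\em The upper bound.} Put $\delta_n=n^{1-a}$. By \eqref{Schatten}, there is a
constant $C_0\geq1$ such that $\|R(s)\|\leq\delta_n$ for $|s|\geq C_0n^a$.
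Moreover, by the choice of $\nu$,
\begin{equation}
\label{int-nu}
\int_{|s|\leq C_0n^a}\|R(s)\|_{\cS_\nu}^\nu ds\leq Cn^a\delta_n^\nu.
\end{equation}
Since $\ln_+x\leq x^\nu$, it follows that $\cL_\infty(\delta_n)\leq Cn^a$.

By \eqref{res2} and \eqref{Planch},
$\|R_\delta\|_{\cS_2}^2\leq\delta^{2-\nu}\|R_\delta\|_{\cS_\nu}^\nu
\leq4\delta^{2-\nu}\|R\|_{\cS_\nu}^\nu$. Also,
$$
\|\Lambda R_\delta\|_{\cS_2}^2\leq\sum_{k\leq n}q_k^2\|R_\delta^*\varphi_k\|^2
+q_n^2\|R_\delta\|_{\cS_2}^2.
$$
Using \eqref{Planch}, \eqref{int-nu} and $n^a\delta_n=n$, we get
\begin{equation}
\label{low}
\int_{|s|\leq n^a}\|\Lambda R_{\delta_n}(s)\|_{\cS_2}^2ds
\leq\pi\delta_n\Sigma_n+Cnq_n^2\delta_n\leq C\delta_n\Sigma_n.
\end{equation}
To handle larger $s$, let $N=2^ln$, $l\geq1$, and $(N/2)^a<|s|\leq N^a$. Then
$\|R(s)\|\leq C\delta_N$, so the last two factors in
$$
R_{\delta_n}=R_{\delta_N}\,(I+\delta_N^{-1}R)\,(I-\delta_n^{-1}R_{\delta_n})
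$$
have norms at most $C$. Apply \eqref{low} with $N$ in place of $n$, and sum
over $l$:
$$
\int_{\bR}\|\Lambda R_{\delta_n}(s)\|_{\cS_2}^2ds
\leq C\sum_{l\geq0}\delta_{2^ln}\Sigma_{2^ln}\leq C\delta_n\Sigma_n.
$$
The last inequality uses \eqref{Sigma} and $\chi>0$. Corollary \ref{cor:UL}(1)
now gives the first inequality in \eqref{goalT}.

\smallskip
{\em A family of examples.} We use the triangular model of Liv\v{s}ic for
operators with symmetric part of rank one; cf. \cite{GK2}. Take an orthonormal
basis $\psi_k$ and a partition of the indices into finite blocks of consecutive
integers. For $k$ in a block $J$, put
$$
B\psi_k=\mu_k\psi_k+2\sum_{j\in J,\ j<k}\sqrt{\mu_j\mu_k}\,\psi_j.
$$
On each block,
$\langle Bx,x\rangle=\big(\sum_{k\in J}\sqrt{\mu_k}\langle x,\psi_k\rangle
\big)^2\geq0$. Hence the orthogonal sum of the blocks is in $\cT$. Below,
indices that are not assigned to a block form blocks of one element.

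Let $z=1+is$ and $R_{jk}=\langle R(s)\psi_k,\psi_j\rangle$. For $j<k$ in one
block,
\begin{equation}
\label{entries}
R_{jk}=-\frac{2\sqrt{\mu_j\mu_k}}{(z+\mu_j)(z+\mu_k)}
\prod_{j<l<k}\frac{z-\mu_l}{z+\mu_l}.
\end{equation}
Indeed, $R_{kk}=1/(z+\mu_k)$, and the sums
$t_j=\sum_{l=j}^k\sqrt{\mu_l}R_{lk}$ satisfy
$(z+\mu_j)R_{jk}=-2\sqrt{\mu_j}\,t_{j+1}$, so that
$t_j=t_{j+1}(z-\mu_j)/(z+\mu_j)$.

Assume that
\begin{equation}
\label{block}
\min_{l\in J}\mu_l\geq2,\qquad\sum_{l\in J}\mu_l^{-1}\leq2,
\end{equation}
and let $|s|\leq\min_{l\in J}\mu_l$. Each factor of the product in
\eqref{entries} has modulus at least
$(\mu_l-1)/(\mu_l+1)\geq e^{-4/\mu_l}$, and $|z+\mu_l|\leq3\mu_l$. Therefore
$|R_{jk}|\geq c(\mu_j\mu_k)^{-1/2}$. Split $J$ into an initial part $J'$ and
the remaining part $J''$. By \eqref{entries}, for any real numbers $w_j$ the
matrix $(w_jR_{jk})_{j\in J',\,k\in J''}$ has rank at most one. Its operator
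norm is thus equal to its Hilbert-Schmidt norm, and
\begin{equation}
\label{rank-one}
\big\|(w_jR_{jk})_{j\in J',\,k\in J''}\big\|^2
\geq c\sum_{j\in J'}\frac{w_j^2}{\mu_j}\,\sum_{k\in J''}\frac1{\mu_k}.
\end{equation}

\smallskip
{\em The lower bound in \eqref{goalT}.} Let $a>1$, $J'=(n,2n]$ and
$J''=(2n,3n]$. Then \eqref{block} holds for large $n$. Let $\psi$ be a
rearrangement of $\varphi$ with $\psi_{n+j}=\varphi_j$ for $j\leq n$. With
$w_j=q_{j-n}$, the matrix in \eqref{rank-one} is a submatrix of
$\Lambda R(s)$. So $\|\Lambda R(s)\|^2\geq cn^{1-2a}\Sigma_n$ for
$|s|\leq\mu_n$, and Corollary \ref{cor:UL}(2) gives the second inequality in
\eqref{goalT}.

\smallskip
{\em A single operator for $a>1$ and $\gamma<\dd/2$.} Take $\psi=\varphi$, and
use all the blocks $(n,3n]$ with $n=3^l$, $l\geq l_0$, where $l_0$ is large.
Now $w_j=q_j$ and $\sum_{j\in J'}q_j^2\asymp\Sigma_n$. The same argument gives
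$$
F_B(cn^{-\chi/\dd})\geq cn^a,\quad n=3^l,\ l\geq l_0.
$$
If $\chi>0$, this is \eqref{single}, even without the logarithm. If
$\chi\leq0$, it shows that $F_B(\eps)=\infty$ for small $\eps$.

\smallskip
{\em A single operator in the remaining cases.} Take disjoint blocks $J_l$
satisfying \eqref{block}. Let $k_l$ be the first index of $J_l$, and put
$\rho_l=\sum_{k\in J_l,\,k>k_l}\mu_k^{-1}$. Given numbers $w_l$ with
$\sum_lw_l^2=1$, choose the basis so that
$$
\varphi_1=\sum_lw_l\psi_{k_l}.
$$
Then $\langle\Lambda R(s)\psi_k,\varphi_1\rangle=q_1w_lR_{k_lk}$ for
$k\in J_l$. By \eqref{rank-one} with $J'=\{k_l\}$, we have
$\|\Lambda R(s)\|^2\geq cw_l^2\rho_l/\mu_{k_l}$ for $|s|\leq\mu_{k_l}$.
Corollary \ref{cor:UL}(2) gives
\begin{equation}
\label{cascade}
F_B(cw_l^2\rho_l)\geq c\mu_{k_l}\quad\text{for all }l.
\end{equation}

If $a>1$ and $\gamma\geq\dd/2$, take $J_l=(3^l,3^{l+1}]$, $l\geq l_0$, and
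$w_l\asymp1/l$. Then \eqref{cascade} reads
$F_B(cl^{-2}3^{(1-a)l})\geq c3^{al}$. This implies \eqref{single}, because
$\varpi=a/(a-1)$.

If $a\leq1$, then $\sum_k\mu_k^{-1}=\infty$, so there are blocks arbitrarily
far out that satisfy \eqref{block} and $\rho_l\geq1$. Choose them so that
$\mu_{k_l}\geq l\,g(4^{-l-1})$, and take $w_l^2=2^{-l}$, $l\geq1$. For large
$l$ and $4^{-l-1}\leq\eps\leq4^{-l}$, inequality \eqref{cascade} gives
$F_B(\eps)\geq cl\,g(\eps)\geq g(\eps)$. All cases are now covered.
\end{proof}

The operators just constructed dissipate energy in only one direction per
block. The next result shows what happens when all of the dissipation is kept.

\begin{theorem}
\label{th:E}
Let $\gamma\geq0$, $\gamma>(\dd-\kappa)/2$, and
$$
\varpi=\frac{\kappa+\dd}{\kappa-\dd+\min(2\gamma,\dd)}.
$$
Then \eqref{sup} holds with $\cE$ in place of $\cT$, and \eqref{single} holds
for some $B\in\cE$. The supremum has the same order if it is restricted to
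finite-rank skew-symmetric perturbations of $A^r$.
\end{theorem}

\begin{proof}
This time we show that
\begin{equation}
\label{goalE}
\sup_{B\in\cE}F_B(Cn^{-a}\Sigma_n)\leq Cn^{a+1},\qquad
\sup_{B\in\cE}F_B(cn^{-a}\Sigma_n)\geq cn^{a+1}.
\end{equation}
It is enough to consider odd $n$.

\smallskip
{\em The upper bound.} Let $N(s,\delta)$ be the number of $j$ with
$\sigma_j(R(s))>\delta$. Let $\Pi$ be the orthogonal projection onto the span
of the $\psi_k$ with $\mu_k\leq2/\delta$. If $\sigma_j(R(s))>\delta$, then
$\|(1+is+B)y\|\leq\|y\|/\delta$ on a subspace of dimension $j$. For $y$ in this
subspace, the energy inequality gives
$\sum_k\mu_k|\langle y,\psi_k\rangle|^2\leq\|y\|^2/\delta$, and hence
$\|\Pi y\|^2\geq\|y\|^2/2$. Also, $y=R_\delta(s)x$ with
$\|x\|\leq2\|y\|/\delta$. So $\sigma_j^2(\Pi R_\delta(s))\geq\delta^2/8$, and
by \eqref{Planch},
$$
\int_{\bR}N(s,\delta)ds
\leq\frac8{\delta^2}\int_{\bR}\|\Pi R_\delta(s)\|_{\cS_2}^2ds
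\leq\frac{8\pi\rank\Pi}{\delta}\leq C\delta^{-1-1/a}.
$$
Integrating against $d\delta/\delta$ over $(n^{-a},\infty)$ gives
$\cL_\infty(n^{-a})\leq Cn^{a+1}$.

Next we use the trace formula for volumes; cf. \cite[Chapter V]{Temam}. Let
$x_1,\ldots,x_j$ be in the domain of $B$, and let $v(t)$ be the volume spanned
by $S(t)x_1,\ldots,S(t)x_j$. As long as $v(t)>0$,
$$
\frac{v'(t)}{v(t)}=-\sum_{l\leq j}\langle Be_l,e_l\rangle
\leq-(\mu_1+\cdots+\mu_j),
$$
where $e_1,\ldots,e_j$ is an orthonormal basis of the span. The inequality
holds because the numbers $\sum_l\langle e_l,\psi_k\rangle^2$ lie in $[0,1]$
and add up to $j$. Thus
$\prod_{k\leq j}\sigma_k(S(t))\leq\prod_{k\leq j}e^{-\mu_kt}$. By Horn's
inequality and \eqref{Weyl-lemma},
$\|\Lambda S(t)\|_{\cS_2}^2\leq\sum_kq_k^2e^{-2\mu_kt}$. With $\delta=n^{-a}$,
Plancherel's theorem gives
$$
\int_{\bR}\|\Lambda R_\delta(s)\|_{\cS_2}^2ds
\leq\pi\sum_{k=1}^\infty\frac{q_k^2}{n^a+\mu_k}\leq Cn^{-a}\Sigma_n,
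$$
where we used $a+2\gamma/\dd>1$. The first inequality in \eqref{goalE} now
follows from Corollary \ref{cor:UL}(1).

\smallskip
{\em The lower bounds.} Suppose that $B=B_0+B_1$ on a finite-dimensional
invariant subspace. Let $x$ be a complex unit vector in this subspace with
$\|B_0x\|\leq\mu$ and $B_1x=-ibx$, $b\in\bR$. For $|s-b|\leq\mu$ we have
$\|(1+is+B)x\|\leq1+2\mu$, and so
\begin{equation}
\label{quasi}
\|\Lambda R(s)\|\geq\frac{\|\Lambda x\|}{1+2\mu}.
\end{equation}

For odd $n$ and integers $|j|<n/2$, put
$$
x_j=n^{-1/2}\sum_{k=1}^ne^{2\pi ijk/n}\varphi_k,\qquad B_1x_j=-2ij\mu_nx_j,
$$
and let $B_1\varphi_k=0$ for $k>n$. Since $\bar x_j=x_{-j}$, the operator $B_1$
is real and skew-symmetric, and $B=A^r+B_1\in\cE$. As
$\|\Lambda x_j\|^2=\Sigma_n/n$, inequality \eqref{quasi} gives
$\|\Lambda R(s)\|^2\geq cn^{-1-2a}\Sigma_n$ for all $|s|\leq n\mu_n$. The
second inequality in \eqref{goalE} follows from Corollary \ref{cor:UL}(2).

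If $\gamma<\dd/2$, then $B=A^r$ satisfies \eqref{single} by
\cite[Theorem 3.6]{Lot}. Let $\gamma\geq\dd/2$, so that $\varpi=(a+1)/a$.
Choose an orthonormal basis with $\varphi_1=\sum_kw_k\psi_{2k}$, where
$w_k^2\asymp k^{-1}(\ln(k+1))^{-2}$. Let $B\in\cE$ act on the span of
$\psi_{2k-1},\psi_{2k}$ by the matrix
$$
\begin{pmatrix}\mu_{2k-1}&b_k\\-b_k&\mu_{2k}\end{pmatrix},\qquad
b_k=\mu_2+\mu_4+\cdots+\mu_{2k}\asymp k^{a+1}.
$$
The skew-symmetric part of this matrix has a unit eigenvector $x$ with
eigenvalue $-ib_k$, and $\|\Lambda x\|^2\geq q_1^2w_k^2/2$. Applying
\eqref{quasi} for each $k\leq n$, we get
$\|\Lambda R(s)\|^2\geq cn^{-1-2a}(\ln(n+1))^{-2}$ on $[0,b_n]$. By Corollary
\ref{cor:UL}(2),
$$
F_B\big(cn^{-a}(\ln(n+1))^{-2}\big)\geq cn^{a+1}\quad\text{for all }n,
$$
which implies \eqref{single}.
\end{proof}

Comparing the first two lines of \eqref{rates}, we see that the self-adjoint
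drift of \cite{Lot} is the worst one in $\cE$, up to a constant factor, exactly
when $\gamma<\dd/2$. Beyond $\dd/2$, weakening the norm no longer improves the
worst case in either class.

For the Dirichlet Laplacian on $[0,\pi]$ and $r=1$, we have $\dd=1$, $\kappa=2$
and $\mu_k=k^2$. Away from the transition points, the rates $\varpi$ are as
follows:
$$
\begin{array}{c|ccc}
 &0<\gamma<1/2&1/2<\gamma<1&\gamma>1\\ \hline
B=A&3/(1+2\gamma)&3/(1+2\gamma)&1\\
\text{worst in }\cE&3/(1+2\gamma)&3/2&3/2\\
\text{worst in }\cT&1/\gamma&2&2
\end{array}
$$
For the Laplacian in dimension $\dd\geq2$ and $r=1$, we have $\chi\leq0$ for
every $\gamma$, and Theorem \ref{th:T}(2) applies.

\section{Further Directions}

\subsection{Equations with dispersion}
Condition (c) of Theorem \ref{th:iff} can fail for a differential operator with
constant coefficients. On the circle, consider
$$
du=(u_{xx}+u_{xxx})\,dt+f(x)\,dw(t),\quad u(0)=0,
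$$
with $H=L_2$ and a scalar Brownian motion $w$. The drift is normal, with
eigenvalues $k^2+ik^3$, $k\in\mathbb{Z}$. Hence
$\|R(s)\|\asymp(1+|s|)^{-2/3}$, and Theorem \ref{th:one} gives
$$
\sup_{\|f\|=1}F_f(\eps)\asymp\eps^{-3/2},\quad\eps\to0.
$$
By Theorem \ref{th:iff}, $\limsup_{\eps\to0}\eps F_f(\eps)=\infty$ for all $f$
outside a meagre set. Without the third derivative,
$\eps F_f(\eps)\to T^2\|f\|^2/8$ for every $f$.

\subsection{Semigroups that are not analytic}
Condition (c) is strictly weaker than analyticity. Let $B$ be normal, with an
orthonormal basis of eigenvectors and eigenvalues $k!\pm i(k+1)!$, $k\geq1$.
The ratios of imaginary to real parts are unbounded, so the semigroup is not
analytic. If $\|R(s)\|>\delta$, then $k!<1/\delta$ and
$\big||s|-(k+1)!\big|<1/\delta$ for some $k$. Every $k$ with $k!<1/\delta$,
except the largest, also has $(k+1)!<1/\delta$. So
$|\{\|R\|>\delta\}|\leq8/\delta$, and (c) holds.

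\subsection{What remains open}
Theorems \ref{th:T} and \ref{th:E} give the order of the worst case but not a
small ball constant, and they do not cover $\gamma<0$. Their extremal operators
are built from matrices. We do not know whether the rates in Theorem
\ref{th:T}(1) can be attained by differential operators.

\section{Summary}

For the equation $du+Bu\,dt=Q\,dW$, $u(0)=0$, the finite-dimensional value
$T^2\|Q\|_{\cS_1}^2/8$ is a lower bound for
$\liminf_{\eps\to0}\eps F_Q(\eps)$, whatever the semigroup. It is the limit for
all trace class $Q$ exactly when $s\mapsto\|(\omega+is+B)^{-1}\|$ is in weak
$L_1$. Neither the eigenvalues nor the energy inequality of a parabolic
equation guarantee this. For space-time white noise and $\gamma\geq0$, the
rates that they do guarantee, over the classes $\cT$ and $\cE$, are those in
\eqref{rates} whenever the denominators are positive, and these rates cannot be
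improved.

\end{document}
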